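# DAMP: Drift-Aware Minimal Projection and the Exact Price of Measuring Drift Through a Stale Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation reuse in diffusion language models (dLLMs) refreshes a token's keys and values when its representation drifts. Beyond the first layer, that representation is itself computed from stale keys and values. The cache can therefore create drift where there is none and conceal drift that is real. We determine the worst-case price of this feedback at every depth, for refresh rules that observe activations.

For $L$ layers that are 1-Lipschitz functions of their caches, a rule told when to refresh has error linear in $L$. A rule that must decide for itself, using comparably few refreshes, has error of order $2^L$. If it also copies the recomputed state into the cache, as DARE does, the order is $3^L$. We find the sharp constants for general layer gains and tolerances. Our rule, DAMP, comes arbitrarily close to the optimum by moving a stale entry only part of the way. For rules that copy, we also determine what extra refreshes buy. On $n$ tokens, the optimal overhead is $n,\ n^{1/2},\ n^{1/3},\dots$, up to a logarithm, and it drops exactly at the partial sums of a Taylor series. The algorithms are deterministic and use one forward pass per step. The lower bounds allow randomization and arbitrary coordination across tokens and layers.

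## 1 Introduction

A dLLM evaluates a bidirectional transformer many times on a slowly changing sequence. DARE-KV (Frumkin et al., 2026) exploits this by recomputing every token's query at every layer, and recomputing its key and value only if the query's drift exceeds a layerwise threshold. The accompanying error analysis treats a single layer, where the monitored query is exact.

With two or more layers, the monitored signal has already passed through a stale cache. This raises the question we study: *How much accuracy and reuse must be lost because the drift detector is itself stale?*

Suppose an observed state can be off by $e$. A motionless token may then appear anywhere within $e$ of its true position. An economical rule must ignore deviations of that size, so a true deviation of $2e$ can pass unnoticed. If the cache was filled by copying an observed state, the entry may also be off by $e$. The rule must then ignore $2e$, and can miss $3e$.

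A clever rule might hope to escape this arithmetic. It could refresh a few entries and watch the response, randomize, or occasionally recompute everything. We show that none of these removes the factor 2. They can reduce the factor 3, but only at a cost polynomial in the sequence length.

We contribute the following:

- **The optimal error of any rule.** Above an explicit critical error, DAMP uses a constant multiple of the ideal number of refreshes. Below it, every rule can be forced to make $\Omega(n)$ refreshes per step while the ideal cache makes $O(1)$.
- **The full trade-off for overwriting.** We give a generational rule and a matching lower bound for every error target.
- **The safe layerwise thresholds.** We give a necessary and sufficient condition for fixed thresholds to avoid spurious refreshes.

## 2 Related Work

**Activation reuse for dLLMs.** dKV-Cache (Ma et al., 2025) and Fast-dLLM (Wu et al., 2025) refresh according to the decoding schedule. Elastic-Cache (Nguyen-Tri et al., 2025) and Polestar (Lee et al., 2026) use drift signals. The latter argues empirically that drift is intrinsic and not only an artifact of caching. Patel et al. (2026) compare such signals with oracles experimentally.

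**DARE** and **SPA-Cache** (Sun et al., 2026) analyze a single layer. Yu et al. (2026) bound, for one head, the error that a refreshed position inherits from stale ones. *These analyses do not bound the number of refreshes triggered by the cache's own error.*

**Event-driven inference.** Skipping small changes underlies Sigma-Delta networks (O'Connor and Welling, 2016), delta networks (Neil et al., 2017) and Eventful Transformers (Dutson et al., 2023). The threshold rule of Section 3.2 comes from this line of work.

**Online tracking.** The closest theory is that of Yi and Zhang (2009), who compare the updates needed to track a signal with an offline optimum. They already observe that transmitting the current value can be a poor strategy. Tang et al. (2015) extend the problem to distributed aggregation. *In our problem, the trackers are composed through unknown Lipschitz maps, and each corrupts the observations of the next.*

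**Our approach.** The benchmark is in the style of Yi and Zhang. The DAMP step is the uniclass passive-aggressive update (Crammer et al., 2006), analyzed with the potential of Motzkin and Schoenberg (1954). The generational schedule adapts the amortization of Bentley and Saxe (1980). To our knowledge, the critical errors, the trade-off and the lower bounds are new.

## 3 DAMP: Refreshing a Cache from Stale Observations

### 3.1 Exact and observed drift

**Layers.** There are $n$ tokens, $L$ layers and steps $t=0,\dots,T$. States lie in a Euclidean space of any dimension. We identify a cache entry $c_{\ell,j}$ with the state from which token $j$'s key and value in layer $\ell$ were projected.

Layer $\ell$ updates token $i$ by a map $F^t_{\ell,i}(u,C)$ of its own state $u$ and the layer's cache $C=(c_1,\dots,c_n)$. As in a timestep-conditioned denoiser, the map may depend on $t$. We assume *gains* $a\ge0$ and $b>0$:

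$$\|F^t_{\ell,i}(u,C)-F^t_{\ell,i}(u',C')\|\le a\|u-u'\|+b\max_j\|c_j-c'_j\|. \tag{1}$$

Pre-norm transformer blocks with regularized normalization satisfy (1) for some $a,b$. An *instance* consists of these maps and the inputs $h^t_{0,i}$. The *exact* and *observed* states are

$$h^t_{\ell,i}=F^t_{\ell,i}\big(h^t_{\ell-1,i},(h^t_{\ell-1,j})_j\big),\qquad y_{\ell,i}=F^t_{\ell,i}(y_{\ell-1,i},C_\ell),\qquad y_{0,i}=h^t_{0,i}.$$

At step 0 all caches are exact.

**Rules.** A *write* replaces one cache entry and costs one key–value projection. Within a step, a rule may write entries in any order, and it sees all observed states after each write. It may be randomized. It knows all numerical parameters, but not the maps $F$.

An *overwrite rule* only makes writes of the form $c_{\ell,j}\leftarrow y_{\ell-1,j}$. DARE-KV is an overwrite rule under any threshold allocation, with or without periodic refreshes.

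The *error* is $\max_i\|y_{L,i}-h^t_{L,i}\|$ at the end of step $t$. A rule is *$\varepsilon$-accurate* if, on every instance and at each step, the error is at most $\varepsilon$ with probability at least $2/3$.

**Benchmark.** Fix layerwise tolerances $\eta_1,\dots,\eta_L>0$. An *ideal cache* is a sequence of entries satisfying

$$z^0_{\ell,j}=h^0_{\ell-1,j},\qquad \|z^t_{\ell,j}-h^t_{\ell-1,j}\|\le\eta_\ell\quad\text{for all }t.$$

Let $N$ be the least total number of entry changes in an ideal cache. Thus $N$ measures the temporal redundancy of the uncached model.

A rule has *overhead* $R$ if its expected number of writes is at most $R(N+T)$ on every instance. The term $T$ allows for the token that each step unmasks. Recomputing everything has overhead at most $nL$.

**The error polynomial.** All our results are expressed through

$$P_\ell(x)=b\sum_{m=1}^{\ell}\eta_m\,(a+xb)^{\ell-m},\qquad E_{k,\ell}=2\sum_{j=0}^{k-1}\frac{P_\ell^{(j)}(2)}{j!}.$$

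Write $P=P_L$ and $E_k=E_{k,L}$. The $E_k$ are the partial sums of the Taylor expansion of $2P(3)$ around $x=2$, so

$$0=E_0<E_1<\dots<E_L=2P(3),\qquad E_1=2P(2).$$

Each rule below makes one pass through layers $1,\dots,L$ per step. It updates a layer's entries before evaluating that layer. We abbreviate $c=c_{\ell,j}$ and $y=y_{\ell-1,j}$.

### 3.2 Layerwise thresholding

The *threshold rule* with parameters $\theta_1,\dots,\theta_L\ge0$ overwrites an entry exactly when $\|y-c\|>\theta_\ell$. It compares with the cached state because a comparison of adjacent steps, as in DARE, cannot detect slow accumulated drift.

### 3.3 Damped KV refresh

Fix $\gamma>0$ and set $\rho_\ell=\eta_\ell+(1+\gamma)P_{\ell-1}(2+\gamma)$. We will show that the ideal entry always lies within $\rho_\ell$ of $y$. When the cached entry is well outside that ball, DAMP makes the smallest correction that returns it to the ball.

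> **Algorithm 1: DAMP for layer $\ell$ at step $t$**
>
> 1. For each entry with $\|y-c\|>(1+\gamma)\rho_\ell$, set $c\leftarrow y+\rho_\ell\,\dfrac{c-y}{\|c-y\|}$.
> 2. Recompute the keys and values of those entries.
> 3. Evaluate the layer.

### 3.4 Generational KV refresh

An overwrite rule cannot damp, but it can later rewrite an entry from a cleaner observation. Fix $k\ge1$ and let $r=(nL)^{1/k}$. Each entry has a *generation* in $\{1,\dots,k\}$, initially 1. A higher generation means that the entry was copied from a less accurate observation. Let $D_p$ count the entries of generation greater than $p$.

> **Algorithm 2: generational refresh at step $t$**
>
> 1. Let $p$ be the least index in $\{0,\dots,k-2\}$ with $D_{p+1}>r^{k-p-1}$. If there is none, let $p=k-1$.
> 2. For $\ell=1,\dots,L$:
>    - Overwrite every entry of generation greater than $p$ (a *forced* write).
>    - Overwrite every other entry with $\|y-c\|>2\eta_\ell+E_{p-1,\ell-1}+E_{p,\ell-1}$ (an *alarm*).
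>    - Give all overwritten entries generation $p+1$, and evaluate the layer.

## 4 Reuse error analysis

**Theorem 1.** *The following hold on every instance. The error bounds hold at every step, and the write counts are totals.*

1. *An oracle that overwrites each entry when an optimal ideal cache changes it makes $N$ writes and has error at most $2P(1)$.*
2. *DAMP makes at most $(1+4/\gamma^2)N$ writes and has error at most $(1+\gamma)P(2+\gamma)$.*
3. *Generational refresh makes at most $k(nL)^{1/k}(N+T)$ writes and has error at most $E_{k-1}$.*

The error bounds do not depend on $n$, $T$ or the dimension. They hold along every input sequence, including one generated from the cached model's own outputs.

**Theorem 2.** *Let $n\ge2$. For a threshold rule, define $e_0=0$ and $e_\ell=(a+b)e_{\ell-1}+b\theta_\ell$. Its worst-case error is exactly $e_L$. If*

$$\theta_\ell\ge 2(\eta_\ell+e_{\ell-1})\quad\text{for every }\ell, \tag{2}$$

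*it makes at most $N$ writes. Otherwise its overhead is at least $n-1$. The least error compatible with (2) is $2P(3)$.*

The proofs are in Appendix A.

## 5 Results on optimality

The next two theorems hold already for scalar states. The implied constants are absolute, and the proofs are in Appendix B.

**Theorem 3.** *Let $\varepsilon<P(2)$ and $n\ge32\ln(12L)$. Every $\varepsilon$-accurate rule has overhead $\Omega\big(n/(L\log 2L)\big)$.*

**Theorem 4.** *Let $1\le k\le L$ and $\varepsilon<E_k$, and let $n$ be sufficiently large in terms of $L$. Every $\varepsilon$-accurate overwrite rule has overhead $\Omega\big(n^{1/k}/(k^2L\log nL)\big)$.*

Table 1 combines the four theorems. Only the single value $\varepsilon=P(2)$, for unrestricted rules, is left undecided.

**Table 1: Optimal overhead as $n\to\infty$, with all other parameters fixed.**

| Rules | Error target | Overhead |
|---|---|---|
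| Timing oracle | $\varepsilon\ge2P(1)$ | $\le1$ |
| All rules | $\varepsilon>P(2)$ | $O(1)$ |
| All rules | $\varepsilon<P(2)$ | $\Theta(n)$ |
| Overwrite or threshold rules | $\varepsilon\ge2P(3)$ | $\le1$ |
| Overwrite rules | $E_{k-1}\le\varepsilon<E_k$, $\ 1\le k\le L$ | between $\Omega(n^{1/k}/\log n)$ and $O(n^{1/k})$ |
| Threshold rules | $\varepsilon<2P(3)$ | $\Theta(n)$ |

## 6 Analysis and Special Cases

**Nonexpansive layers.** Take $a=0$, $b=1$ and $\eta_\ell=\eta$, so the network itself never amplifies an error. The oracle has error at most $2L\eta$. The critical error is $(2^L-1)\eta$ for general rules, and $(3^L-1)\eta$ for overwrite rules of constant overhead.

With $\gamma=1/L$, DAMP is within a factor 3 of the critical error at overhead $1+4L^2$. Overwriting reaches error $2(2^L-1)\eta$ at overhead about $n^{1/2}$, and $L2^L\eta$ at overhead about $n^{1/3}$.

**Residual layers.** Take $a=1$, $b=\lambda/L$ and $\eta_\ell=\eta$, and let $L\to\infty$. The network's Lipschitz bound tends to $G=\exp(\lambda)$, and

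$$2P(1)\to2\eta(G-1),\qquad P(2)\to\tfrac12\eta(G^2-1),\qquad 2P(3)\to\tfrac23\eta(G^3-1).$$

Measuring drift through the cache squares the Lipschitz bound. Overwriting as well cubes it.

**Layerwise allocation.** By (2), a layer's threshold must account for the thresholds below it, as well as for its own exact drift. In the nonexpansive case, the smallest safe thresholds are $\theta_\ell=2\cdot3^{\ell-1}\eta$. A common threshold for all layers is never safe when $b\ge1/2$ and $L\ge2$.

**Scope.** These are worst-case results about key–value writes. We report no experiments and do not treat output reuse (DARE-O). Our rules need bounds on the gains and store one state per entry. Theorem 4 is informative only when $n^{1/k}$ is large, whereas Theorem 2 applies at every length.

The hard instances depend on position and step. Appendix C realizes them with softmax attention. It also removes the step dependence for rules that always refresh one designated token.

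## 7 Conclusion

When drift is measured through a stale cache, the path through that cache contributes more to the error. It counts once for a rule told when to refresh, twice for the best rule that must decide, and three times for an economical rule that overwrites. Damping each write closes the gap between the last two at constant overhead. Overwriting can narrow it only at overhead polynomial in the sequence length.

## A Analysis of the Refresh Rules

### A.1 Notation and two lemmas

The *error at level $\ell$* is $\max_i\|y_{\ell,i}-h^t_{\ell,i}\|$. It is zero at level 0. When an entry $(\ell,j)$ is fixed, we write $h^t=h^t_{\ell-1,j}$. We fix an ideal cache with $N$ changes.

We have $P_0=0$ and

$$P_\ell(x)=(a+xb)P_{\ell-1}(x)+b\eta_\ell. \tag{3}$$

Expand (3) in powers of $x-2$ and sum the first $p$ coefficients. For $p\ge1$ this gives

$$E_{p,\ell}=aE_{p,\ell-1}+bM_{p,\ell},\qquad M_{p,\ell}:=2\eta_\ell+E_{p-1,\ell-1}+2E_{p,\ell-1}. \tag{4}$$

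With $M_{0,\ell}:=0$, the first identity also holds for $p=0$. Both $E_{p,\ell}$ and $M_{p,\ell}$ are nondecreasing in $p$.

**Lemma 1.** *Suppose the error at level $\ell-1$ is at most $e$, and every entry of layer $\ell$ satisfies $\|y-c\|\le\theta$. Then the error at level $\ell$ is at most $ae+b(\theta+e)$.*

*Proof.* Every entry is within $\theta+e$ of its exact state. Apply (1). ∎

Call a write at step $t$ *justified* if $\|h^t-h^{t'}\|>2\eta_\ell$. Here $t'$ is the step of the entry's previous write, or 0 if there was none.

**Lemma 2.** *There are at most $N$ justified writes.*

*Proof.* No point is within $\eta_\ell$ of both $h^{t'}$ and $h^t$, so the ideal entry changes in $(t',t]$. For a given entry, these intervals are disjoint. ∎

### A.2 Proof of Theorem 1

**The oracle.** Suppose the error at level $\ell-1$ is always at most $e=2P_{\ell-1}(1)$. Each entry was within $e$ of its exact state when written. The ideal entry has not changed since, so the exact state has moved by at most $2\eta_\ell$. By (1) and (3), the error at level $\ell$ is at most $ae+b(e+2\eta_\ell)=2P_\ell(1)$.

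**DAMP: error.** Put $e_\ell=(1+\gamma)P_\ell(2+\gamma)$, so that $\rho_\ell=\eta_\ell+e_{\ell-1}$. After its update, each entry is within $(1+\gamma)\rho_\ell$ of $y$. By induction, Lemma 1 and (3), the error at level $\ell$ is at most

$$(a+(2+\gamma)b)\,e_{\ell-1}+(1+\gamma)b\eta_\ell=e_\ell.$$

**DAMP: writes.** Fix an entry and a maximal time interval on which its ideal value $z$ is constant. Throughout this interval, $\|y-z\|\le e_{\ell-1}+\eta_\ell=\rho_\ell$. In the interval containing step 0 we have $c=z$, so no write occurs.

In any other interval, the first write leaves $\|c-z\|\le2\rho_\ell$. Each later write replaces $c$ by its projection $c'$ onto a ball containing $z$, and moves it by more than $\gamma\rho_\ell$. Hence

$$\|c'-z\|^2\le\|c-z\|^2-\|c-c'\|^2<\|c-z\|^2-\gamma^2\rho_\ell^2.$$

The interval therefore contains at most $1+4/\gamma^2$ writes. Over all entries, there are $N$ such intervals.

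**Generational refresh: error.** We claim that a step with index $p$ has error at most $E_{p,\ell}$ at level $\ell$. If $p=0$, every entry is overwritten and the pass is exact. If $p\ge1$, the claim follows by induction from Lemma 1 and (4). Since $p\le k-1$, the output error is at most $E_{k-1}$.

**Generational refresh: alarms.** An entry of generation $g$ was last written at a step $t'$ with index $g-1$, or it still holds its exact initial value. In either case $\|c-h^{t'}\|\le E_{g-1,\ell-1}$. At an alarm we have $g\le p$, so

$$\|h^t-h^{t'}\|\ge\|y-c\|-E_{p,\ell-1}-E_{p-1,\ell-1}>2\eta_\ell.$$

By Lemma 2, there are at most $N$ alarms.

**Generational refresh: forced writes.** A step with index $p$ makes $D_p$ forced writes. The minimality of $p$, together with $D_0=r^k$, gives $D_p\le r^{k-p}$. Steps with $p=k-1$ thus make at most $rT$ forced writes in total.

A step with $p<k-1$ makes fewer than $rD_{p+1}$ forced writes and resets $D_{p+1}$ to zero. This counter starts at zero. Forced writes never raise a generation, so the counter increases only through alarms, and by at most one per alarm. Each index $p<k-1$ therefore accounts for at most $rN$ forced writes.

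The total number of writes is at most $N+rT+(k-1)rN\le kr(N+T)$. ∎

### A.3 Proof of Theorem 2

**Sufficiency.** Lemma 1 bounds the error at level $\ell$ by $e_\ell$. Under (2), every write satisfies $\|h^t-h^{t'}\|>\theta_\ell-2e_{\ell-1}\ge2\eta_\ell$, so Lemma 2 applies.

Condition (2) also gives $e_\ell\ge(a+3b)e_{\ell-1}+2b\eta_\ell$, with equality when (2) is tight. By (3), the least possible $e_L$ is $2P(3)$.

**Necessity.** Use scalar states, set $\theta_{L+1}=\eta_{L+1}=0$, and choose $\Lambda>\max_\ell(\theta_\ell+\eta_\ell+e_{\ell-1})$. At step 0, all inputs are zero and all maps are $(u,C)\mapsto au$. For $t\ge1$ and $i\ge2$, define

$$\bar y_{\ell,1}=\theta_{\ell+1},\quad \xi_1=1,\qquad \bar y_{\ell,i}=\Lambda+(-1)^t(\eta_{\ell+1}+e_\ell),\quad \xi_i=-(-1)^t.$$

Every token $i$ has input $\bar y_{0,i}$ and maps

$$F^t_{\ell,i}(u,C)=\bar y_{\ell,i}+a(u-\bar y_{\ell-1,i})+b\,\xi_i\,c_1.$$

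These satisfy (1). While the entries of token 1 are zero, all observed states equal $\bar y$. Token 1 then has $|y-c|=\theta_\ell$ in layer $\ell$, so its entries are never written.

The exact states are $h^t_{\ell,i}=\bar y_{\ell,i}+\xi_ie_\ell$, by induction using $ae_{\ell-1}+b(\theta_\ell+e_{\ell-1})=e_\ell$. The error is therefore $e_L$.

From step 1 on, token 1 has constant exact states. Every other token enters layer $\ell$ with exact state $\Lambda\pm\eta_\ell$. Thus $N\le nL$.

All entries of tokens $i\ge2$ are written at step 1, by the choice of $\Lambda$. Their observed states then alternate between two points at distance $2(\eta_\ell+e_{\ell-1})$. If (2) fails at layer $\ell$, these $n-1$ entries are written at every step. The overhead is at least $(n-1)T/(nL+T)$, which tends to $n-1$ as $T\to\infty$. ∎

## B Lower Bounds

The construction uses $k$ groups of tokens with geometrically decreasing sizes. All tokens in a group appear to move equally far, but only a few hidden ones really do. Repairing those tokens requires a number of writes proportional to the group's size. Moreover, the repair does not last unless the next larger group was recently repaired too.

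### B.1 The hard instance

Fix integers $q\ge2$ and $\nu\ge1$ with $2q^k\le n$. Put $n_p=q^{k+1-p}$, so that $n_{k+1}=1$. Choose disjoint groups $S_1,\dots,S_k$ with $|S_p|=n_p$, and let $T$ be any positive multiple of $n_1$.

A *$p$-epoch* is one of the consecutive blocks of $n_p$ steps in $\{1,\dots,T\}$. These partitions are nested. Group $p$ has *center*

$$A^t_p=\Lambda\lceil t/n_p\rceil,\qquad \Lambda=2\max_\ell(\eta_\ell+2E_{k,\ell-1}).$$

States are scalar. At step 0, and always for tokens outside the groups, the inputs are zero and the maps are $(u,C)\mapsto au$.

Independently at each step $t\ge1$, every token draws a uniform sign $s_i\in\{\pm1\}$. Every group also draws $\nu$ of its tokens uniformly with replacement, which we call its *needles*. Let $\sigma_i=1$ for needles and $\sigma_i=-1$ otherwise. We suppress the dependence of these choices on $t$.

Set $\eta_{L+1}=0$. For $i\in S_p$ and $0\le\ell\le L$, define

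$$h^t_{\ell,i}=A^t_p+s_i\big(\eta_{\ell+1}+(1+\sigma_i)E_{p,\ell}\big). \tag{5}$$

The inputs are the values at $\ell=0$. Let $m_{0,\ell}=0$, and for $p\ge1$ let

$$m_{p,\ell}(C)=\min\Big\{M_{p,\ell},\ \max_{j\text{ a needle of }S_p}|c_j-h^t_{\ell-1,j}|\Big\}.$$

For $i\in S_p$, the layer map is

$$F^t_{\ell,i}(u,C)=h^t_{\ell,i}+a(u-h^t_{\ell-1,i})-b\,\sigma_is_i\max\{m_{p,\ell}(C),\,m_{p-1,\ell}(C)\}. \tag{6}$$

Each $m_{p,\ell}$ is 1-Lipschitz in the maximum norm, so (1) holds. Each vanishes when the cache holds the values (5), so these are indeed the exact states.

An ideal cache can hold the exact state at needles and the center elsewhere. Per group and layer, it makes at most $T$ changes at the starts of epochs and $2\nu T$ other changes. Hence

$$N\le kL(2\nu+1)T. \tag{7}$$

### B.2 What the rule observes

For any cache contents and any $i\in S_p$, induction in (6) gives

$$y_{\ell,i}=h^t_{\ell,i}-\sigma_is_i\,\hat e_{p,\ell},\qquad \hat e_{p,\ell}=a\,\hat e_{p,\ell-1}+b\max\{m_{p,\ell},m_{p-1,\ell}\},\qquad \hat e_{p,0}=0. \tag{8}$$

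By (4), $0\le\hat e_{p,\ell}\le E_{p,\ell}$. Call group $p$ *saturated* if $m_{p,\ell}=M_{p,\ell}$ in every layer. Group 0 is always saturated by convention. Equations (4), (5) and (8) imply three facts for $i\in S_p$.

**(F1)** If group $p$ is saturated, then $\hat e_{p,\ell}=E_{p,\ell}$ and $y_{\ell,i}=A^t_p+s_i(\eta_{\ell+1}+E_{p,\ell})$. This value does not depend on the needles.

**(F2)** If group $p-1$ is saturated, then $\hat e_{p,\ell}\ge E_{p-1,\ell}$. Consequently $|y_{\ell,i}-A^t_p|\ge\eta_{\ell+1}+E_{p-1,\ell}$.

**(F3)** In all cases, $|y_{\ell,i}-A_p^t|\le\Lambda/2$ for $\ell<L$.

For (F2) and (F3), note that the distance to the center is $\eta_{\ell+1}+2E_{p,\ell}-\hat e_{p,\ell}$ at a needle and $\eta_{\ell+1}+\hat e_{p,\ell}$ elsewhere.

Group $p$ is *broken* at step $t$ if it is unsaturated at the start of that step or after any write in it. It is *ready* at step $t$ if, at the start of that step,

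$$|c_{\ell,j}-A^t_p|\ge\eta_\ell+E_{p-1,\ell-1}\qquad\text{for all }\ell\text{ and all }j\in S_p. \tag{9}$$

**Lemma 3.** *Under an overwrite rule, if group $p$ is not ready at step $t$, then $p\ge2$ and group $p-1$ was broken at an earlier step of the same $p$-epoch.*

*Proof.* At the start of the epoch, every entry of the group is zero or was observed in an earlier epoch. By (F3), it is at least $\Lambda/2$ from the new center, so (9) holds. By (F2), every overwrite made while group $p-1$ is saturated preserves (9). ∎

### B.3 Breaking a ready group is expensive

Let $W_t$ be the number of writes in step $t$, and let $W=\sum_tW_t$.

**Lemma 4.** *With $\delta_p=L\big(\exp(-n_p/32)+(3/4)^\nu\big)$,*

$$\Pr[\text{group }p\text{ is ready and broken at step }t]\le\delta_p+\frac{8\,\mathbb E W_t}{n_p}.$$

*Proof.* Condition on the rule's random bits and on all earlier steps. This fixes the caches at the start of step $t$. Assume that group $p$ is ready. Using these initial entries, let

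$$B_\ell=\{j\in S_p:\ s_j(c_{\ell,j}-A^t_p)\le0\}.$$

If a needle $j$ lies in $B_\ell$, its entry and its exact state are on opposite sides of the center. By (5) and (9),

$$|c_{\ell,j}-h^t_{\ell-1,j}|\ge(\eta_\ell+E_{p-1,\ell-1})+(\eta_\ell+2E_{p,\ell-1})=M_{p,\ell}. \tag{10}$$

For fixed $\ell$, tokens belong to $B_\ell$ independently, each with probability at least $1/2$. By Hoeffding's inequality, all $L$ sets have size at least $3n_p/8$, except with probability $L\exp(-n_p/32)$. Condition on signs with this property, and on the needles of the other groups.

Consider a simulated step in which each function $m_{p,\ell}$ in (6) is replaced by the constant $M_{p,\ell}$. In this simulation, group $p$ displays the states in (F1). The other groups depend on its needles only through $m_{p,\ell}$, which is now constant. The rule's entire sequence of simulated writes is therefore independent of the needles of group $p$.

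Let $U$ be the set of tokens touched by the first $\lfloor n_p/8\rfloor$ simulated writes. Then $|B_\ell\setminus U|\ge n_p/4$. Except with probability $L(3/4)^\nu$, each set $B_\ell\setminus U$ contains a needle.

On this event, (10) shows that group $p$ is saturated initially and after each of those simulated writes. Real and simulated observations agree whenever the group is saturated. By induction, the real step makes the same writes up to that point. Breaking the group thus requires $W_t>n_p/8$.

Averaging over the conditioning and applying Markov's inequality to $W_t$ proves the lemma. ∎

### B.4 Proof of Theorem 4

Take $q=\lfloor(n/2)^{1/k}\rfloor$ and $\nu=\lceil4\ln(6nL)\rceil$. For large $n$ we have $q\ge32\ln(6nL)$, and then $\delta_p\le1/(3n)$ for every $p$.

Let $X$ count the steps at which group $k$ is broken. At every other step, (F1) and (8) show that the error is at least $E_k>\varepsilon$. Accuracy therefore requires $\mathbb EX\ge2T/3$.

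Let $Y_p$ count the steps at which group $p$ is both ready and broken. Suppose group $k$ is broken at step $t$. Either it is ready, or Lemma 3 gives a step of the same $k$-epoch at which group $k-1$ is broken. Repeat this argument from that step. It ends because group 1 is always ready.

We obtain an index $p$ and a step $t'$ at which group $p$ is ready and broken. Since the epochs are nested, $t$ and $t'$ lie in the same $(p+1)$-epoch. Each pair $(p,t')$ thus accounts for at most $n_{p+1}$ steps $t$, and

$$X\le\sum_{p=1}^k n_{p+1}Y_p.$$

We have $\sum_pn_{p+1}\le q^k\le n/2$ and $n_{p+1}/n_p=1/q$. Lemma 4 gives

$$\frac{2T}{3}\le\mathbb EX\le\frac T6+\frac{8k}{q}\,\mathbb EW.$$

Hence $\mathbb EW\ge qT/(16k)$. Every instance in the distribution satisfies (7), so the overhead is at least

$$\frac{q}{16k\,\big(1+kL(2\nu+1)\big)}=\Omega\!\left(\frac{n^{1/k}}{k^2L\log nL}\right).\qquad∎$$

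### B.5 Proof of Theorem 3

Use the construction of Section B.1 with a single group of all $n$ tokens, center $A^t_1=0$, and any $T\ge1$. Replace $E_{1,\ell}$ by $P_\ell(2)$, and replace $M_{1,\ell}$ by $\eta_\ell+2P_{\ell-1}(2)$. By (3), the identity $E_{1,\ell}=aE_{1,\ell-1}+bM_{1,\ell}$ still holds, and so do (8) and (F1).

A needle's exact input to layer $\ell$ is now $s_jM_{1,\ell}$. If $j\in B_\ell$, its entry is at least $M_{1,\ell}$ from that state, whatever value was written there. This replaces (10), which was the only use of readiness in Lemma 4. Thus, for arbitrary rules,

$$\Pr[\text{the group is broken at step }t]\le L\big(\exp(-n/32)+(3/4)^\nu\big)+\frac{8\,\mathbb EW_t}{n}.$$

Take $\nu=\lceil4\ln(12L)\rceil$. The first term on the right is at most $1/6$. If the group is not broken, the error is $P(2)>\varepsilon$, so the left side is at least $2/3$. Therefore $\mathbb EW_t\ge n/16$ at every step.

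The center never moves, so $N\le2\nu LT$. The overhead is at least $n/\big(16(1+2\nu L)\big)$. ∎

## C The Hard Instances as Networks

Every hard layer has the form $au+f^t_{\ell,i}(C)$, where $f$ is bounded, piecewise linear and $b$-Lipschitz in the maximum norm. To make $f$ bounded in Section A.3, clip $c_1$ to $[0,\theta_\ell+e_{\ell-1}]$. This changes neither the exact nor the cached run.

**Softmax attention.** Represent token $j$ with scalar state $u$ by $(u\mathbf 1_j,\mathbf 1_j)\in\mathbb R^{2n}$, where $\mathbf 1_j$ is the $j$-th basis vector. Take $W_K=0$ and any $W_Q$, and let $W_V$ be $n$ times the projection onto the first block. Every query then receives the attention output $(c_1,\dots,c_n)$.

A ReLU network computes the next state from this output, the token's own state and a one-hot step embedding. It evaluates the bounded piecewise linear functions $f^t_{\ell,i}$ and selects one using the one-hot codes. Condition (1) holds on states of the stated form.

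All queries, keys, values, attention weights and attention outputs are functions of what the rule already knows. The lower bounds therefore remain valid for rules that inspect them, provided their writes keep this form. That includes overwriting, damping, and every affine combination of a token's own past states.

**Removing step conditioning.** Add a clock token 0 with input $\Gamma t$ and maps $(u,C)\mapsto bc_0$. Its exact input to layer $\ell$ is $b^{\ell-1}\Gamma t$. Because the functions $f$ are bounded, for large $\Gamma$ the map

$$(b^{\ell-1}\Gamma t,\,C)\mapsto f^t_{\ell,i}(C),\qquad t=0,\dots,T,$$

is $b$-Lipschitz in the maximum norm. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). We obtain step-independent layers with the same gains, and $N$ increases by at most $LT$.

A rule that begins each step by overwriting the clock token in layers $1,\dots,L$ faces exactly the original instance. The bounds of Theorems 3 and 4 therefore hold for such rules on step-independent networks.
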